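# One More Draw: A Short Proof of the k-Medoids Sampling Bound for Uniform Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem behind the PAMAE algorithm of Song, Lee, and Han bounds the cost of restricting $k$ medoids to a random sample. Suppose that, in each optimal cluster, the distance to the medoid is uniformly distributed. If $s_i\ge1$ objects are drawn from the $i$-th cluster, the theorem says that the best sampled medoids have an expected excess error below $\sum_i 2\phi_i/s_i$, where $\phi_i$ is the optimal error of that cluster. The published argument uses five lemmas, a multivariate central limit theorem, and an identity justified only asymptotically. We give a complete proof from the triangle inequality and one symmetry: of $t+1$ independent draws, each is equally likely to be the closest. It works in metric spaces and gives $2/(s_i+1)$ in place of $2/s_i$, which is best possible. A variant covers a larger class that includes finite clusters. Under the original paper's alternative hypothesis of "central tendency", we prove its additive bound and show that the relative bound is false.

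**CCS CONCEPTS:** • Theory of computation → Facility location and clustering

**KEYWORDS:** k-medoids; PAMAE; sampling; exchangeability

## 1 INTRODUCTION

Searching a large data set for $k$ medoids is expensive, so algorithms such as CLARA [6] and PAMAE [8] search random samples instead. Their analysis raises a basic question: how much worse are the best medoids in the samples than the best medoids in the entire data?

### 1.1 State-of-the-Art Proof

Song, Lee, and Han answer this question in their main result, Theorem 4.4 of [8]. Take $m$ samples of size $n$, each containing $n_i$ objects of the optimal cluster $\mathbb C_i$. When the distances to the medoid are uniform within each cluster, the theorem states that

$$E[\phi(\hat\Theta_{opt})]<\phi(\Theta_{opt})+\sum_{i=1}^k\frac{2}{n_im}\,\phi_{\mathbb C_i}(\theta_i).\tag{1}$$

Here $\phi$ is the error on the entire data, $\Theta_{opt}=\{\theta_1,\dots,\theta_k\}$ is an optimal set of medoids, and $\hat\Theta_{opt}$ is the best set of $k$ sampled objects. We know of no other published proof. The one in [8] has three stages.

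1. **Perturbation**: The excess error is bounded in terms of the distances from $\Theta_{opt}$ to $\hat\Theta_{opt}$ (Lemmas 4.2 and 4.3 of [8]).
2. **Localization**: A central limit theorem for spatial medians is used to identify each best sampled medoid with the sampled object nearest to $\theta_i$ (Lemma A.2 and Eq. (11) of [8]).
3. **Integration**: The density of that nearest distance is derived and integrated, first for one sample and then for $m$ samples (Lemmas A.3 and A.4 of [8]).

### 1.2 Contributions

Our proof never locates $\hat\Theta_{opt}$. It is at least as good as the set of nearest sampled objects, and this comparison removes the second stage. Uniformity makes a distance proportional to the probability that *one more draw* falls closer, and this observation removes the third stage.

1. We prove Eq. (1) for uniform clusters, with $n_im+1$ in place of $n_im$ (Section 4). The proof uses no limit theorem, no density, and no cited result. The coefficient is best possible (Section 6.2).
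2. No finite cluster is exactly uniform. We therefore extend the bound to clusters whose innermost fraction $u$ bears at most a fraction $u^2$ of the error, for every $u$ (Section 5).
3. Song et al. also apply their analysis to clusters with a *central tendency*. For these, our proof gives their additive bound in terms of the cluster radii. Eq. (1) itself can fail for them, even in the Euclidean plane (Section 6.3).

Appendix A corrects the separate coverage estimate of [8] for clusters of equal size.

## 2 RELATED WORK

### 2.1 Sampling for k-Medoids

Czumaj and Sohler [3] and Huang, Jiang, and Lou [5] analyze uniform sampling for $k$-median. Babu et al. [2] split the $k$-medoids error into a part due to limited candidates and a part due to estimated costs. Eq. (1) concerns the first part. Replacing each optimal center by its nearest sampled object is a standard device. Arias-Castro and Jiang [1], for example, use it to prove the consistency of $k$-medoids. Our triangle-inequality step is the one in [8], applied to these objects.

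### 2.2 Expected Minima

Finding the mean of a uniform order statistic by adding a draw is folklore. The sampling lemma of Gärtner and Welzl [4] is a general form of the idea. The value $R/(t+1)$ in Lemma 4.1 also appears in [8], where it is obtained by integration. In economics, normalized expected minima correspond to the extended Gini indices [7, 9], and Lemma 5.2 is an instance of their known monotonicity under the Lorenz order. These tools are not new. Our contribution is to derive the theorem from them directly and to examine which hypotheses support it.

### 2.3 Limitations of the Existing Proof

Eq. (11) of [8] equates the expected distances from $\theta_i$ to the *best* and to the *nearest* sampled object of its cluster. The first distance is never smaller than the second, so equality requires them to agree almost surely. A central limit theorem does not supply this at a fixed sample size. In addition, the last step of the proof uses a mean distance of half the radius. That holds for uniform clusters but not under central tendency.

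## 3 OVERVIEW OF THE SETTING

Our symbols, listed in Table 1, follow [8].

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathbb C_i$, $\theta_i$, $R_i$ | the $i$-th optimal cluster, its medoid, and its radius |
| $\mathcal S$, $s_i$ | the union of the samples, and the number of draws from $\mathbb C_i$ |
| $\Theta_{opt}$, $\hat\Theta_{opt}$ | the best $k$ medoids in the data and in $\mathcal S$ |
| $X_j$ | the distance from a random object of a cluster to its medoid |
| $Y_t$ | $\min(X_1,\dots,X_t)$ for independent draws |

Objects lie in a metric space. As in the calculations of [8], a cluster $\mathbb C$ has a size $|\mathbb C|>0$ and a probability distribution of objects. A sum $\sum_{o\in\mathbb C}f(o)$ means $|\mathbb C|\,E[f(o)]$, which is the ordinary sum when $\mathbb C$ is a finite set.

*Definition 3.1.* For data consisting of disjoint clusters $\mathbb C_1,\dots,\mathbb C_k$, let

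$$\phi(\Theta)=\sum_{i=1}^k\sum_{o\in\mathbb C_i}\min_{\theta\in\Theta}\mathrm{dist}(o,\theta),\qquad \phi_{\mathbb C}(\theta)=\sum_{o\in\mathbb C}\mathrm{dist}(o,\theta).$$

We take the $\mathbb C_i$ to be the optimal clusters, so $\phi(\Theta_{opt})=\sum_i\phi_{\mathbb C_i}(\theta_i)$. The set $\hat\Theta_{opt}$ minimizes $\phi$ among the $k$-element subsets of $\mathcal S$. □

*Definition 3.2.* [8] Let $X$ be the distance from a random object of a cluster to its medoid, with maximum value $R\in(0,\infty)$. The cluster is *uniform* if $\Pr(X\le r)=r/R$ for all $0<r<R$. It has a *central tendency* if $\Pr(X\le r)>r/R$ for all $0<r<R$. □

**Sampling.** Objects are drawn independently with replacement. Eq. (1) treats the numbers drawn from each cluster as given, so expectations are conditional on which cluster each draw comes from. Thus $\mathcal S$ consists of $s_i\ge1$ independent draws from each $\mathbb C_i$. In Eq. (1), $s_i=n_im$.

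Like Theorem 4.4 of [8], our bounds concern $\hat\Theta_{opt}$. They make no claim about the output of a heuristic run separately on each sample.

## 4 THE PROOF: ONE MORE DRAW

**Lemma 4.1.** *If a cluster is uniform or has a central tendency, then $E[Y_t]\le R/(t+1)$ for every $t\ge1$. Equality holds if it is uniform.*

*Proof.* Draw one more distance $X_0$. Taking left limits in Definition 3.2 gives $r\le R\Pr(X_0<r)$ for all $r\in[0,R]$. Put $r=Y_t$ and average:

$$E[Y_t]\le R\,\Pr(X_0<X_1,\dots,X_0<X_t)\le\frac{R}{t+1}.$$

The last step holds because the $t+1$ events "$X_j$ is strictly the smallest" are disjoint and equally likely. For a uniform cluster, $r=R\Pr(X_0<r)$ and ties have probability zero, so both steps are equalities. □

**Theorem 4.2.** *Suppose that $\mathcal S$ consists of $s_i\ge1$ independent draws from each $\mathbb C_i$. If every cluster is uniform or has a central tendency, then*

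$$E[\phi(\hat\Theta_{opt})]\le\phi(\Theta_{opt})+\sum_{i=1}^k\frac{|\mathbb C_i|R_i}{s_i+1}.\tag{2}$$

*If every cluster is uniform, then*

$$E[\phi(\hat\Theta_{opt})]\le\phi(\Theta_{opt})+\sum_{i=1}^k\frac{2}{s_i+1}\,\phi_{\mathbb C_i}(\theta_i),\tag{3}$$

*and in particular Eq. (1) holds when $s_i=n_im$.*

*Proof.* Let $a_i$ be a draw from $\mathbb C_i$ nearest to $\theta_i$. The set $\{a_1,\dots,a_k\}$ is a candidate for $\hat\Theta_{opt}$, so the triangle inequality gives

$$\phi(\hat\Theta_{opt})\le\sum_{i=1}^k\sum_{o\in\mathbb C_i}\mathrm{dist}(o,a_i)\le\phi(\Theta_{opt})+\sum_{i=1}^k|\mathbb C_i|\,\mathrm{dist}(\theta_i,a_i).\tag{4}$$

Lemma 4.1 with $t=s_i$ now gives Eq. (2). For a uniform cluster, the same lemma with $t=1$ gives $|\mathbb C_i|R_i=2\phi_{\mathbb C_i}(\theta_i)$, which turns Eq. (2) into Eq. (3). These quantities are positive, so replacing $s_i+1$ by $s_i$ makes the inequality strict. □

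This completes the proof of the main theorem. For uniform clusters with $n_i=n/k$, it yields the ratio $1+2k/(nm)$ used in [8]. Nothing below is needed for either conclusion.

## 5 AN EXTENSION: TWO MORE DRAWS

A finite cluster satisfies neither condition of Definition 3.2 literally, because $\Pr(X\le r)\le1-1/|\mathbb C|<r/R$ for $r$ just below $R$. A second extra draw handles a weaker hypothesis than uniformity, which finite clusters can satisfy.

### 5.1 Hypothesis Description

Let $F$ be the distribution function of $X$, and let $Q(u)=\inf\{r\ge0:F(r)\ge u\}$ be its quantile function.

*Definition 5.1.* A cluster with mean distance $\mu=E[X]<\infty$ is *concentrated* if $\int_0^uQ(v)\,dv\le u^2\mu$ for all $u\in[0,1]$. □

Two families of examples follow.

- **Non-increasing density of distances.** Suppose that $F$ is concave on $[0,\infty)$ and $\mu<\infty$, as for a uniform cluster. For $u,v\in(0,1)$, concavity gives $F(uQ(v))\ge uF(Q(v))\ge uv$, so $Q(uv)\le uQ(v)$. Hence $\int_0^uQ=u\int_0^1Q(uv)\,dv\le u^2\mu$.
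- **Finite uniform clusters.** Suppose that there are $l\ge2$ objects, at distances $0,h,\dots,(l-1)h$ with $h>0$. Write $lu=j+f$ with $j\in\{0,\dots,l-1\}$ and $f\in[0,1]$. Cauchy–Schwarz gives $(j+f)^2\le(j+1)(j+f^2)\le l(j+f^2)$. Therefore
$$\int_0^uQ=\frac h{2l}\big[(j+f)^2-(j+f^2)\big]\le\frac h{2l}(j+f)^2\Big(1-\frac1l\Big)=u^2\mu.$$

### 5.2 Theoretical Analysis

**Lemma 5.2.** *A concentrated cluster satisfies $E[Y_t]\le2\mu/(t+1)$ for every $t\ge1$.*

*Proof.* Realize $X_j$ as $Q(U_j)$, with the $U_j$ independent and uniform on $(0,1)$. Let $W=\min(1,U_2,\dots,U_t)$, and let $U',U''$ be two more independent uniform draws. Since $Q$ is non-decreasing, symmetry and Definition 5.1 give

$$E[Y_t]=t\,E\big[Q(U_1)\mathbf 1_{U_1<W}\big]\le t\mu\,E[W^2]=t\mu\Pr(U'<W,\ U''<W).$$

The last event says that $U'$ and $U''$ are the two smallest of $t+1$ draws. Its probability is $1/\binom{t+1}2$, and the claim follows. □

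**Theorem 5.3.** *Suppose that $\mathcal S$ consists of $s_i\ge1$ independent draws from each $\mathbb C_i$ and that every cluster is concentrated. Then Eq. (3) holds. If also $s_i=n_im$ and $\phi(\Theta_{opt})>0$, then Eq. (1) holds.*

*Proof.* Eq. (4) uses no assumption on the distributions. Take its expectation and apply Lemma 5.2, noting that $|\mathbb C|\mu=\phi_{\mathbb C}(\theta)$. Strictness follows as before. □

## 6 EVALUATION

### 6.1 Comparison of the Proofs

Table 2 compares the two arguments for uniform clusters.

**Table 2: Ingredients of the two proofs of Eq. (1).**

| Task | Song et al. [8] | Section 4 |
|---|---|---|
| Bound the excess error | triangle inequality | triangle inequality |
| Locate the best sampled medoids | spatial medians, central limit theorem, their Eq. (11) | not needed |
| Find the expected nearest distance | derive and integrate a density | symmetry |
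| Pass from one sample to $m$ | a further lemma | not needed |
| Find the mean distance | a separate fact | the case $t=1$ |

### 6.2 Tightness

**Proposition 6.1.** *For every $s\ge1$, the coefficient $2/(s+1)$ in Eq. (3) cannot be lowered, even for one uniform cluster in a normed space.*

*Proof.* In $\ell_1^d$ with $d\ge2$, let a random object be $Xe_J$. Here $X$ is uniform on $[0,1]$, and $J$ is independent of $X$ and uniform on $\{1,\dots,d\}$. The distance from this object to $xe_j$, for $x\in[0,1]$, equals $X+x$ if $J\ne j$ and is at least $X-x$ otherwise. Hence

$$\phi(\{xe_j\})\ge|\mathbb C|\big(\tfrac12+(1-\tfrac2d)x\big).$$

So the origin is an optimal medoid, with error $|\mathbb C|/2$. Every sampled object has $x\ge Y_s$, and Lemma 4.1 gives

$$E[\phi(\hat\Theta_{opt})]\ge\Big(1+\big(1-\tfrac2d\big)\frac2{s+1}\Big)\phi(\Theta_{opt}).$$

Let $d\to\infty$. □

### 6.3 Central Tendency Is Not Enough

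A few distant objects can make $R$ large, and central tendency then says little about the rest of the cluster.

**Proposition 6.2.** *For $k=1$ and every $s=nm\ge8$, some cluster in the Euclidean plane has a central tendency and violates Eq. (1).*

*Proof.* Fix $0<\varepsilon<1/2$, and put $R=1/\varepsilon$ and $p=1-\varepsilon-\varepsilon^2$. A random object has a uniform direction and an independent norm $X$, where

- $X=0$ with probability $\varepsilon$;
- $X=1$ with probability $p$;
- $X$ is uniform on $[0,R]$ with probability $\varepsilon^2$.

The distribution is symmetric and $\|o-x\|+\|{-o}-x\|\ge2\|o\|$, so the origin is an optimal medoid. Its error is $(p+\varepsilon/2)|\mathbb C|<|\mathbb C|$.

For $0<r<1$, we have $\Pr(X\le r)\ge\varepsilon>r/R$. For $1\le r<R$, we have $\Pr(X>r)=\varepsilon^2(1-r/R)<1-r/R$. Thus the cluster has a central tendency.

With probability $p^s$, all draws lie on the unit circle. The mean distance from a point of that circle to a uniform point of it is $\frac1{2\pi}\int_0^{2\pi}2\sin(\alpha/2)\,d\alpha=4/\pi$. On this event, every candidate has error at least $(4/\pi)p|\mathbb C|$. Therefore

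$$E[\phi(\hat\Theta_{opt})]\ge\frac4\pi\,p^{s+1}\,\phi(\Theta_{opt}).$$

As $\varepsilon\to0$, the factor tends to $4/\pi>5/4\ge1+2/s$. □

For the parameters recommended in [8], namely $n=40$ and $m=5$ when $k=1$, the choice $\varepsilon=10^{-4}$ gives a ratio above $1.24$. Eq. (1) would give less than $1.01$.

## 7 CONCLUSION

For uniform clusters, the PAMAE sampling bound follows from comparing the best sampled medoids with the nearest sampled objects and adding one draw. Adding two draws extends it to concentrated clusters. Central tendency guarantees the additive bound in Eq. (2), but not the relative bound in Eq. (1).

## A THE COVERAGE ESTIMATE

The refinement phase of PAMAE relies on a second result, Theorem 5.4 of [8]. For $k$ clusters of equal size and $s=nm$ independent draws, without conditioning, it bounds the probability that some cluster receives fewer than $\tau$ draws by

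$$\sum_{j=1}^{k-1}\binom kj\sum_{z=0}^{(\tau-1)(k-j)}\frac{j^{s-z}(k-j)^z}{k^s}.$$

This count omits a factor $\binom sz$, and the bound is false as printed. For $k=2$, $\tau\ge2$, and $s\ge2\tau$, it equals $2\tau\,2^{-s}$. The true probability is $2\cdot2^{-s}\sum_{z<\tau}\binom sz$, which is larger. The intended conclusion has a short proof.

**Lemma A.1.** *For $k$ clusters of equal size and $s$ independent draws, the probability that some cluster receives fewer than $\tau$ draws is at most $k\,2^{\tau-1}e^{-s/(2k)}$.*

*Proof.* The number $B$ of draws in one cluster is binomial with parameters $s$ and $1/k$. Markov's inequality gives

$$\Pr(B\le\tau-1)\le2^{\tau-1}E[2^{-B}]=2^{\tau-1}\Big(1-\frac1{2k}\Big)^s\le2^{\tau-1}e^{-s/(2k)}.$$

Sum over the clusters. □

With $s=200k$ and $\tau=30$, as in [8], this bound is below $k\cdot10^{-34}$.
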